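# Narrow input condenses a balanced neural field onto finitely many columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ring of excitatory and inhibitory neurons with Gaussian connectivity has no balanced state when its input is narrower than its recurrent excitation. We determine what replaces that state in mean-field theory, for non-saturating neurons, the usual balance condition on the weights, and inhibition no broader than excitation. As the network size $N$ grows, steady excitatory activity condenses onto finitely many points, or columns. If inhibition is exactly as broad as excitation, or no broader than the input, the limit is unique and the peak rate grows as $N^{1/6}$. We count the columns of the limit for weak stimuli and near the threshold for balance. Away from the amplitudes at which the count changes, a weak stimulus turns the whole ring into an almost perfect lattice. For threshold-linear dynamics with equal recurrent widths and nondegenerate columns, we find the sharp linear stability condition at large $N$. It is strictly weaker than the condition for the balanced state.

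---

Strong excitation and inhibition that nearly cancel are a standard explanation for irregular cortical activity [1]. Rosenbaum and Doiron [2] showed that distance-dependent connectivity restricts this cancellation: external input must be broader than the recurrent projections. For narrower input they observed a peak firing rate that grows with network size. Their linear approximation then predicts negative rates, which leaves the continuum limit undetermined. Where does the activity go?

Later work developed the linear theory of such imbalance [3]. Baker, Zhu and Rosenbaum [4] described *semi-balanced* states of finitely many populations, in which excess inhibition silences some populations. Balanced rings with cosine connectivity can likewise be active on only an arc [5]. Rigorous limits have been obtained for networks that start on an attracting balanced manifold [6]. In ecology, smooth competition kernels are known to collapse a continuum of species into discrete ones under small perturbations [7]. To our knowledge, none of these studies gives the number, height or stability of the peaks in the network of Ref. [2].

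In this letter we derive all three, under conditions stated in each theorem. The formal balanced solution of Ref. [2] remains informative even though its Fourier series diverges. In the two limits that we study, the number of columns is the order at which its Toeplitz matrices stop being positive definite.

### Network model

We use the mean-field equations of Ref. [2] on $\Gamma=\mathbb R/\mathbb Z$. Tildes denote Fourier coefficients, and $C,c$ denote positive constants. Let $g_e,g_i,g_o$ be periodic Gaussians with $\tilde g_\alpha(n)=e^{-2\pi^2\sigma_\alpha^2n^2}$. The input profile is $j=1-p+pg_o$, with $0<p<1$. For $\alpha=e,i$, the mean and variance of the input current are

$$
\begin{aligned}
\mu_\alpha&=\sqrt N\,[\bar w_{\alpha e}\,g_e*\nu_e-\bar w_{\alpha i}\,g_i*\nu_i+\bar j_\alpha j],\\
V_\alpha&=j_{\alpha e}\bar w_{\alpha e}\,g_e*\nu_e+j_{\alpha i}\bar w_{\alpha i}\,g_i*\nu_i .
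\end{aligned}\tag{1}
$$

All parameters are positive. Throughout we assume

$$
\frac{\bar j_e}{\bar j_i}>\frac{\bar w_{ei}}{\bar w_{ii}}>\frac{\bar w_{ee}}{\bar w_{ie}},\qquad \sigma_i\le\sigma_e,\qquad \sigma_o<\sigma_e. \tag{2}
$$

Only the last inequality departs from the conditions of Ref. [2]. There are three regimes:

$$
\text{(A) }\sigma_i=\sigma_e,\qquad \text{(B) }\sigma_i\le\sigma_o,\qquad \text{(C) }\sigma_o<\sigma_i<\sigma_e .
$$

A *steady state* is a continuous solution of $\nu_\alpha=\phi(\mu_\alpha,V_\alpha)$. Write $\mu_\pm=\max(\pm\mu,0)$. We allow any continuous $\phi\ge0$ on $\mathbb R\times[0,\infty)$ with

$$
|\phi(\mu,V)-\mu_+|\le C(1+V)\,e^{-\mu_-/[C(1+V)]}. \tag{3}
$$

This covers both transfer functions of Ref. [2]. One is $\phi=\mu_+$. The other is the diffusion limit of a leaky integrate-and-fire neuron with threshold $1$, reset $0$ and a reflecting barrier at $-1$:

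$$
\frac1\phi=\frac2V\int_0^1\!dy\int_{-1}^y\!dz\,\exp\Big[-\frac2V\int_z^y(\mu-s/\tau_m)\,ds\Big],
$$

extended continuously to $V=0$ by the noiseless rate. Put $a=\mu+1/\tau_m$. The bounds $|s|\le1$ and $y+1\ge1$ give

$$
(\mu-1/\tau_m)_+\le\phi\le \frac{a}{1-e^{-2a/V}}\le a_++\frac V2e^{-|a|/V},
$$

which implies Eq. (3).

Let $\bar\nu_\alpha$ be the uniform balanced rates, defined by $\bar w_{\alpha i}\bar\nu_i=\bar w_{\alpha e}\bar\nu_e+\bar j_\alpha$. Set

$$
u_\alpha=\frac{\nu_\alpha}{\bar\nu_\alpha},\qquad r_\alpha=\frac{\bar w_{\alpha e}\bar\nu_e}{\bar j_\alpha},\qquad \epsilon_\alpha=\frac{\bar\nu_\alpha}{\bar j_\alpha\sqrt N}.
$$

Eq. (2) gives $\bar\nu_\alpha>0$ and $r_i>r_e>0$. Now $\mu_\alpha=-\sqrt N\,\bar j_\alpha h_\alpha$, where the excess inhibition is

$$
h_\alpha=(1+r_\alpha)\,g_i*u_i-r_\alpha\,g_e*u_e-j. \tag{4}
$$

Eliminating $u_i$ gives

$$
(1+r_i)h_e-(1+r_e)h_i=(r_i-r_e)(g_e*u_e-j). \tag{5}
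$$

### Existence of a condensed state in the continuum limit

Adapting Ref. [4], call a pair of finite nonnegative measures $(\rho_e,\rho_i)$ *semi-balanced* if Eq. (4), with $\rho$ in place of $u$, gives

$$
h_\alpha\ge0,\qquad \int h_\alpha\,d\rho_\alpha=0\qquad(\alpha=e,i).
$$

For a Gaussian $g$, we also use the one-population problem

$$
P(g,f):\qquad \rho\ge0,\quad h:=g*\rho-f\ge0,\quad \int h\,d\rho=0 .
$$

A solution is the unique nonnegative minimizer of $E(\rho)=\int(\frac12 g*\rho-f)\,d\rho$, because

$$
E(\rho')-E(\rho)=\int h\,d\rho'+\tfrac12\sum_n\tilde g\,|\tilde\rho'-\tilde\rho|^2 .
$$

In particular, $P(g,f)$ has at most one solution.

Write $g_e=g_i*H$, where $H$ is a Gaussian or a point mass. In regime B, also write $j=g_i*J$, where $J\ge(1-p)\,dx$ is a measure.

**Theorem 1.** *Steady states exist for all large $N$, with $\int(u_e+u_i)$ bounded uniformly in $N$. Every weak limit as $N\to\infty$ is semi-balanced. In any semi-balanced state, $\rho_\alpha$ is a nonzero finite sum of point masses whenever $\sigma_\alpha>\sigma_o$.*

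*In regimes A and B the semi-balanced state is unique, and $\rho_e$ solves $P(g_e,j)$. In regime A, $\rho_i=\rho_e$. In regime B,*

$$
(1+r_i)\rho_i=J+r_iH*\rho_e. \tag{6}
$$

*Proof.* First suppose that $j$ is replaced by zero. Then $(1+r_i)\rho_i$ solves $P(g_i,r_ig_e*\rho_e)$, so it equals $r_iH*\rho_e$ and $h_i=0$. Integrating Eq. (5) against $\rho_e$ gives $\int g_e*\rho_e\,d\rho_e=0$. Thus the only semi-balanced state without input is zero.

Now take steady states with $N\to\infty$, and let $M=\max\{1,\int(u_e+u_i)\}$. Since $V_\alpha\le CM$, Eq. (3) gives

$$
\big|u_\alpha-[-h^N_\alpha]_+/\epsilon_\alpha\big|\le CM e^{-c\sqrt N\,[h^N_\alpha]_+/M}, \tag{7}
$$

where the superscript marks finite $N$. Along a subsequence, $u_\alpha/M\to\rho_\alpha$ weakly and $1/M\to s$. Then $h_\alpha^N/M$ converges with all derivatives to the function $h_\alpha$ that belongs to $\rho$ and the input $sj$.

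Integrating Eq. (7) gives $\int[-h_\alpha^N]_+/M\le C\epsilon_\alpha$, so $h_\alpha\ge0$. Eq. (7) also gives $u_\alpha/M\to0$ locally uniformly on $\{h_\alpha>0\}$. Hence $\rho$ is semi-balanced for the input $sj$. If $s=0$ it has total mass one, contradicting the first paragraph. So $M$ is bounded, and all weak limits of $u$ are semi-balanced.

For existence, write the steady-state equation as $u=\Phi(u)$ on $L^2(\Gamma)^2$, replacing $V_\alpha$ by its positive part. The map $\Phi$ is continuous and compact. For $t\in[0,1]$, replace $r_e$ by $tr_e$ in Eq. (4), and $\phi$ by $t\phi+(1-t)\mu_+$. The preceding argument allows $t$ to vary along the sequence, so the mass bound is uniform in $t$. At fixed $N$ it implies a bound on $\max u_\alpha$.

At $t=0$, every solution of $u=t'\Phi(u)$ with $0\le t'\le1$ satisfies

$$
0\le\epsilon_eu_e\le\max j,\qquad 0\le\epsilon_iu_i\le\max j+r_i\max u_e .
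$$

By homotopy invariance [8], the Leray–Schauder degree of $I-\Phi$ on a large ball is one. A steady state therefore exists.

In regime A, $h_e-h_i=(r_i-r_e)\,g_e*(\rho_e-\rho_i)$, while semi-balance gives $\int(h_e-h_i)\,d(\rho_e-\rho_i)\le0$. Since $\tilde g_e>0$, we obtain $\rho_e=\rho_i$ and $h_e=h_i=g_e*\rho_e-j$.

In regime B, uniqueness for $P(g_i,j+r_ig_e*\rho_e)$ gives Eq. (6) and $h_i=0$. Eq. (5) then gives

$$
h_e=\omega\,(g_e*\rho_e-j),\qquad \omega=\frac{r_i-r_e}{1+r_i}>0 .
$$

In both regimes, $\rho_e$ thus solves $P(g_e,j)$.

Finally, let $\sigma_\alpha>\sigma_o$. As $n\to\infty$, the ratio $\tilde h_\alpha(n)/\tilde j(n)$ tends to $-1$ in regimes A and C, and to $-\omega$ in regime B. So $h_\alpha$ is analytic and not identically zero. It has finitely many zeros, and they carry $\rho_\alpha$. This use of analyticity is classical [7,9]. We have $\rho_i\ne0$ because $h_i\ge0$. If $\rho_e=0$, Eq. (5) would give $h_e<0$ at a zero of $h_i$. ∎

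We call the point masses *columns*. We call $\rho_\alpha$ *regular* if every zero of $h_\alpha$ carries positive mass and has $h_\alpha''>0$. By Eq. (7), rates away from these zeros are $O(e^{-c\sqrt N})$, although every neuron receives external excitation of order $\sqrt N$.

### Height and shape of the columns

Take a convergent sequence of steady states and a population with $\sigma_\alpha>\sigma_o$. Let $x_k$ be the zeros of $h_\alpha$, with masses $m_k=\rho_\alpha(\{x_k\})$ and curvatures $\kappa_k=h_\alpha''(x_k)$.

**Theorem 2.** *The peak rate satisfies*

$$
\frac{\max\nu_\alpha}{N^{1/6}}\to\max_k\Big(\frac9{32}\,\bar j_\alpha\bar\nu_\alpha^2\,m_k^2\kappa_k\Big)^{1/3}. \tag{8}
$$

*In regimes A and B this limit is positive. If $m_k\kappa_k>0$, there are points $x_k^N\to x_k$ such that, uniformly near $x_k$,*

$$
u_\alpha(x)=\frac{3m_k}{4\ell_{k\alpha}}\Big(\Big[1-\frac{(x-x_k^N)^2}{\ell_{k\alpha}^2}\Big]_++o(1)\Big),\qquad \ell_{k\alpha}^3=\frac{3m_k\epsilon_\alpha}{2\kappa_k}. \tag{9}
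$$

*Proof.* The left side of Eq. (7) is bounded and tends to zero almost everywhere. Hence $\epsilon_\alpha^{-1}\int_U[-h_\alpha^N]_+\to m_k$ on any small interval $U$ around $x_k$.

Let $-d$ be the minimum of $h^N_\alpha$ on $U$, attained at $x_k^N$. Then $d\to0$ and $x_k^N\to x_k$. Given $\eta>0$, convergence in $C^2$ gives, for small $U$ and large $N$,

$$
\big|h_\alpha^N(x)+d-\tfrac12\kappa_k(x-x_k^N)^2\big|\le\tfrac12\eta\,(x-x_k^N)^2\quad\text{on }U .
$$

For $\kappa>0$ we have $\int[d-\kappa y^2/2]_+dy=(32d_+^3/9\kappa)^{1/2}$. Comparing with $\kappa=\kappa_k\pm\eta$ and letting $\eta\to0$ gives

$$
d_+^3/\epsilon_\alpha^2\to\tfrac9{32}m_k^2\kappa_k .
$$

When $\kappa_k=0$, only the comparison with $\kappa=\eta$ is needed. Eqs. (8) and (9) now follow from Eq. (7).

For positivity we use Sturm's theorem on the circle [10]. Suppose $\Gamma$ is partitioned into $S$ arcs, single points allowed, on each of which a nonzero signed measure has one sign. Then its convolution with a Gaussian has at most $S$ zeros, counted with multiplicity.

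Let the solution $\rho$ of $P(g_e,j)$ have $K$ columns, and write $g_e=g_o*g_s$ with $g_s$ Gaussian. Then

$$
h=g_o*(F\,dx-p\,\delta_0),\qquad F=g_s*(\rho-(1-p)\,dx).
$$

So $F$ has at most $2K$ zeros, and $h$ has at most $2K+2$. If $h''$ vanished at every column, $h\ge0$ would have at least $4K$ zeros. This forces $K=1$.

A single column minimizing $E$ lies at the maximum of $j$, so $\rho=m\delta_0$. Then $\tilde h(0)>0$. For $n\ge1$, the sign of $\tilde h(n)$ is that of $m-\tilde j(n)/\tilde g_e(n)$, which decreases to $-\infty$. Hence $(a^2-n^2)\tilde h(n)\ge0$ for all $n$, for some $a>0$. Since $h(0)=0$,

$$
h''(0)=4\pi^2\sum_n(a^2-n^2)\tilde h(n)>0 .
$$

So at least one column has positive curvature. ∎

### Example with two columns

Figure 2 of Ref. [2] uses $\sigma_e=\sigma_i=0.2$, $\sigma_o=0.1$ and $p=1/4$. Try $\rho=m_0\delta_0+m_1\delta_{1/2}$. The linear equations $h(0)=h(1/2)=0$ give $m_0\simeq0.8495$ and $m_1\simeq0.3013$. They also give

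$$
h(x)=4\sin^2(2\pi x)\sum_{k\ge2}t_kU_{k-2}(\cos2\pi x),\qquad t_k=-\sum_{l\ge0}\tilde h(k+2l),
$$

where $U_k$ are Chebyshev polynomials of the second kind. Here

$$
(t_2,\dots,t_6)\simeq(0.0754,\ 0.0437,\ 0.0108,\ 0.0018,\ 0.0002).
$$

The first three terms of the sum total at least $0.020$ everywhere. Since $|U_{k-2}|\le k-1$, the others total at most $0.009$ in modulus. Thus $\rho$ solves $P(g_e,j)$ and is regular.

The limit therefore has one column at the stimulus and one directly opposite it. With $h''(0)\simeq64.3$ and $h''(1/2)\simeq4.5$, Eq. (8) gives

$$
\max\nu_e\sim C_*(\bar j_e\bar\nu_e^2)^{1/3}N^{1/6},\qquad C_*\simeq2.35 .
$$

The linear approximation of Ref. [2] has Fourier coefficients comparable to $\tilde j/(N^{-1/2}+\tilde g_e)$, and would instead give $N^{3/8+o(1)}$.

### The number of columns

Put $\theta_\alpha=2\pi^2(\sigma_\alpha^2-\sigma_o^2)$. The formal balanced solution has $\tilde u_\alpha(0)=1$ and $\tilde u_\alpha(k)=pe^{\theta_\alpha k^2}$ for $k\ne0$. We show that the true limit follows these coefficients for as long as a positive measure can.

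Toeplitz ranks have been used to bound numbers of point masses from below [11], and zero counting to bound them from above [12]. Here the two bounds meet.

For $P(g,f)$, define

$$
c_k=\tilde f(k)/\tilde g(k),\qquad s_k=|\tilde f(k)|+\tilde g(k),\qquad T_l(c)=(c_{a-b})_{0\le a,b\le l},
$$

and let $\lambda_l$ be the least eigenvalue of $T_l(c)$. We use the Carathéodory–Toeplitz theorem [13]: $T_l(c)$ is positive semidefinite exactly when $c_{-l},\dots,c_l$ are Fourier coefficients of a nonnegative measure.

**Lemma.** *Fix $B\ge1$ and $0<q<1$. Let $\rho$ solve $P(g,f)$ with mass at most $B$. Let $n'\in\{n-1,n-2\}$, and suppose*

$$
\lambda_{n'}\ge n^{-2},\qquad \lambda_n\le-n^{-2},\qquad s_k\le Bq^{k^2-l^2}s_l\quad(l=n',n;\ k>l). \tag{10}
$$

*If $n\ge n_0(B,q)$, then $\rho$ consists of $K$ columns with $n'<K\le n$, and it is regular if $K=n$. Moreover,*

$$
\lambda_{n'}\tilde h(0)\le4B\sum_{k>n'}|\tilde h(k)|, \tag{11}
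$$

$$
|\tilde\rho(k)-c_k|\le Cn^2q^{2n}\qquad(|k|\le n'). \tag{12}
$$

*Proof.* We have $\tilde h(k)=\tilde g(k)(\tilde\rho(k)-c_k)$, so $|\tilde h(k)|\le Bs_k$. Since $h\ge0$, also $|\tilde h(k)|\le\tilde h(0)$ and $c_0\le B$.

Apply the Carathéodory–Toeplitz theorem to $T_{n'}(c)-\lambda_{n'}I$. This gives a measure $\tau\ge\lambda_{n'}dx$ with $\tilde\tau(k)=c_k$ for $|k|\le n'$. Then

$$
\lambda_{n'}\tilde h(0)\le\int h\,d(\tau-\rho)=\sum_k\tilde h(k)\,\overline{(\tilde\tau(k)-\tilde\rho(k))}.
$$

The terms with $|k|\le n'$ are nonpositive, which proves Eq. (11).

Positivity of $T_{n'}(c)$ gives $|c_{n'}|\le c_0$, so $s_{n'}\le2B\tilde g(n')$. Eqs. (10) and (11) then give $\tilde h(0)\le Cn^2q^{2n}\tilde g(n')$, and Eq. (12) follows. For large $n$, the matrix $T_{n'}(\tilde\rho)$ is therefore positive definite. Its rank is at most the size of the support of $\rho$, so $K>n'$.

Next, $T_n(\tilde\rho)$ is positive semidefinite, while $\lambda_n\le-n^{-2}$. So $|\tilde\rho(k)-c_k|\ge1/(2n^3)$ for some $|k|\le n$. It follows that $\tilde g(n)\le2n^3\tilde h(0)$, and hence

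$$
s_n\le(B+1)\tilde g(n)+\tilde h(0)\le Cn^3\tilde h(0).
$$

Put $a_k=\tilde h(k)/\tilde h(0)$. Then $|a_k|\le1$ for all $k$, and $|a_k|\le Cn^3q^{k^2-n^2}$ for $k>n$. By Eq. (11), $\max(|a_{n-1}|,|a_n|)\ge n^{-3}$ for large $n$.

Consider $L(z)=\sum_ka_kz^k$, which is holomorphic for $z\ne0$. On a circle $|z|=R$ with $1\le R\le n^9$, the terms with $k>n$ total $O(e^{-cn})R^n$. There are two cases.

- If $|a_n|\ge n^{-8}$, take $R=n^9$. The terms with $k<n$ total at most $2n^{-9}R^n$, so the term $k=n$ dominates.
- Otherwise $|a_{n-1}|\ge n^{-3}$, and we take $R=n^4$. The other terms with $k\le n$ total at most $3n^{-4}R^{n-1}$, so the term $k=n-1$ dominates.

Thus $L$ has winding number $n$ or $n-1$ on $|z|=R$. Since $L(1/\bar z)=\overline{L(z)}$, it has the opposite winding number on $|z|=1/R$. So $h$ has at most $2n$ zeros, counted with multiplicity. Each column is a zero of even order, so $K\le n$. If $K=n$, every column is a double zero and there are no other zeros. ∎

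We first apply the Lemma to weak stimuli, in all three regimes.

**Theorem 3.** *For each population with $\sigma_\alpha>\sigma_o$, let $n_\alpha=\sqrt{\ln(1/p)/\theta_\alpha}$. Fix $\delta>0$ and all parameters except $p$. Suppose that $p$ is small enough and that each $n_\alpha$ is at least $\delta$ from the integers. Then in every semi-balanced state these $\rho_\alpha$ are regular, with exactly*

$$
K_\alpha=\left\lceil\sqrt{\frac{\ln(1/p)}{2\pi^2(\sigma_\alpha^2-\sigma_o^2)}}\ \right\rceil
$$

*columns. Up to errors $O(e^{-cK_\alpha})$, the columns lie at the points $k/K_\alpha$ and each has mass $1/K_\alpha$.*

*Proof.* The masses stay bounded as $p\to0$. Otherwise, dividing by the total mass would produce in the limit a nonzero semi-balanced state without input.

Take $q=\tilde g_o(1)$, $n=\lceil n_\alpha\rceil$ and $n'=n-1$. Write $\approx$ for equality up to $O(e^{-cn})$.

In regimes A and B, we have $f=j$ and $c_k=e^{\theta_e(k^2-n_e^2)}$ for $k\ne0$. Hence

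$$
c_0\approx1,\qquad c_k\approx0\ \ (0<k<n),\qquad 1/c_n\approx0,\qquad c_n/|c_n|\approx1. \tag{13}
$$

So $\lambda_{n-1}\approx1$ and $\lambda_n\le c_0-|c_n|\to-\infty$. The decay condition in Eq. (10) holds because $\sigma_e>\sigma_o$. The Lemma gives $K=n$, regularity, and $\tilde\rho(k)\approx c_k$ for $|k|<n$.

To locate the columns, note that Eqs. (10), (11) and (13) give

$$
\tilde h(0)\le Cs_n,\qquad \tilde h(n)/s_n\approx-1,\qquad \sum_{k>n}|\tilde h(k)|/s_n\approx0 .
$$

Averaging $h\ge0$ over the points $k/n$ gives $\tilde h(0)/s_n\ge2-O(e^{-cn})$. Expanding $\int h\,d\rho=0$ in Fourier series gives $\tilde h(0)/s_n\approx2\,\mathrm{Re}\,\tilde\rho(n)$. Since $\tilde\rho(0)\approx1$,

$$
\int(1-\cos2\pi nx)\,d\rho\approx0 .
$$

By Markov's inequality, all but an exponentially small mass lies exponentially close to the points $k/n$.

Now integrate $|n^{-1}\sum_{a=0}^{n-1}e^{2\pi ia(x-k/n)}|^2$ against $\rho$. This function has degree $n-1$, mean $1/n$ and derivative $O(n)$. It equals one at $k/n$ and zero at the other lattice points. So the mass near each lattice point is $\approx1/n$. There are exactly $n$ columns, hence one near each point.

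In regime C, the ratio $n_i/n_e>1$ is constant. The measure $\rho_i$ solves $P(g_i,f)$ with $f=(j+r_ig_e*\rho_e)/(1+r_i)$, so

$$
(1+r_i)c_k=\tilde j(k)/\tilde g_i(k)+r_i\tilde H(k)\tilde\rho_e(k).
$$

The last term is bounded and has positive semidefinite Toeplitz matrices. Thus $\lambda_{K_i-1}\ge c$, $\lambda_{K_i}\to-\infty$, and $s_k$ is comparable to $\tilde j(k)+\tilde g_i(k)$. The Lemma applies. Since $\tilde g_i(k)\le\tilde j(k)$ for $k\ge K_i$, Eq. (11) and the bounds at the start of the Lemma's proof give

$$
|\tilde h_i(k)|\le C\,\tilde j(\max\{|k|,K_i\}).
$$

By Eq. (5), $\rho_e$ solves $P(g_e,f_e)$ with $f_e=j-(1+r_e)h_i/(r_i-r_e)$. We have $|\tilde f_e(k)|\le C\tilde j(k)$ for all $k$, and $\tilde f_e(k)/\tilde j(k)\approx1$ for $|k|\le K_e$. So Eqs. (10) and (13) hold for $\rho_e$, and the argument above applies to it.

In particular, $\tilde\rho_e(0)\approx1$ and $\tilde\rho_e(k)\approx0$ for $0<|k|<K_e$. Also $\tilde H(k)\approx0$ for $|k|\ge K_e$. Hence Eq. (13) holds for $\rho_i$, and the same argument locates its columns. ∎

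The number of columns also diverges at the threshold for balance, with exponent $1/3$.

**Theorem 4.** *Fix $0<\delta<1/2$ and all parameters except $\sigma_o$. Put*

$$
n_*=\Big(\frac{3(1-p)}{\pi^2p\,(\sigma_e^2-\sigma_o^2)}\Big)^{1/3}-1-\frac{3(1-p)}{5p}.
$$

*For $\sigma_o<\sigma_e$ close enough to $\sigma_e$, the number of excitatory columns satisfies $\lceil n_*-\delta\rceil\le K_e\le\lceil n_*+\delta\rceil$.*

*Proof.* Such $\sigma_o$ lie in regime A or B, so $\rho=\rho_e$ solves $P(g_e,j)$. Its mass is at most $\max j$, because $\tilde\rho(0)^2\le\int g_e*\rho\,d\rho=\int j\,d\rho$. The constants $B,q$ of the Lemma can thus be fixed.

Write $\theta=\theta_e$, and index $T_l$ by $a,b\in\{-l/2,\dots,l/2\}$. Its entries are

$$
(1-p)\delta_{ab}+pe^{\theta(a^2+b^2)}[\cosh(2\theta ab)-\sinh(2\theta ab)].
$$

Both hyperbolic matrices are positive semidefinite, by their Taylor series. The cosh part annihilates odd vectors, and the sinh part annihilates even ones. So $\lambda_l=1-p-p\Lambda_l$, where $\Lambda_l$ is the largest eigenvalue of $(e^{\theta(a^2+b^2)}\sinh2\theta ab)$.

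The first Taylor term and the trace give

$$
2\theta\sum_aa^2e^{2\theta a^2}\le\Lambda_l\le\tfrac12\sum_a(e^{4\theta a^2}-1).
$$

For $l$ of order $\theta^{-1/3}$, both sides equal

$$
\frac{\theta(l+1)^3}6+\frac{\theta^2(l+1)^5}{20}+O(l^{-2}).
$$

For bounded $l-n_*$, substitution gives

$$
\lambda_l=3(1-p)\frac{n_*-l}{n_*}+O(n_*^{-2}).
$$

Apply the Lemma with $n'=\lceil n_*-\delta\rceil-1$ and $n=\lceil n_*+\delta\rceil$. ∎

### Stability of the condensed state

We now use the threshold-linear dynamics of Ref. [2],

$$
\tau_m\partial_t\nu_\alpha=-\nu_\alpha+[\mu_\alpha]_+ . \tag{14}
$$

Its balanced state is unstable at large $N$ when $\bar w_{ee}>\bar w_{ii}$. Condensation moves this threshold, because excitatory and inhibitory columns have different widths.

**Theorem 5.** *Consider Eq. (14), and suppose that the solution of $P(g_e,j)$ is regular.*

*(a) Let $\sigma_i=\sigma_e$. If*

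$$
\frac{\bar w_{ee}}{\bar w_{ii}}<\sqrt{\frac{1+r_i}{r_e}}, \tag{15}
$$

*then for all large $N$ the steady state is unique and linearly stable. If the inequality is strictly reversed, then for all large $N$ every steady state is linearly unstable.*

*(b) Let $\sigma_i<\sigma_o$. Then for all large $N$ the steady state is unique and linearly stable, with no condition on the weights beyond Eq. (2).*

*Proof.* Let $\chi_\alpha$ be the indicator of the active set $\{h^N_\alpha<0\}$. For a condensed population, regularity and the proof of Theorem 2 show that this set consists of $K$ intervals $I_{k\alpha}$. They shrink to the points $x_k$, with half-lengths asymptotic to $\ell_{k\alpha}$.

The linearization is $(-I+\Phi')/\tau_m$, with $\Phi'$ compact. A perturbation $e^{(z-1)t/\tau_m}\xi$ of $u$ satisfies

$$
z\epsilon_\alpha\xi_\alpha=\chi_\alpha\psi_\alpha,\qquad \psi_\alpha=r_\alpha g_e*\xi_e-(1+r_\alpha)g_i*\xi_i . \tag{16}
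$$

Stability means that there is no nonzero solution with $\mathrm{Re}\,z\ge1$.

(a) Put $g=g_e$. Then $\psi=W\,g*\xi$, where

$$
W=\begin{pmatrix}r_e&-1-r_e\\ r_i&-1-r_i\end{pmatrix}.
$$

Let $D=\mathrm{diag}(d_e,d_i)$ with $d_\alpha=(\bar j_\alpha/\bar\nu_\alpha)^{2/3}$. Then $\det DW>0$ and

$$
\mathrm{tr}\,DW=(\bar w_{ee}^2r_e)^{1/3}-(\bar w_{ii}^2(1+r_i))^{1/3}.
$$

So Eq. (15) says that both eigenvalues of $DW$ have negative real part.

Assume Eq. (15), and suppose that solutions with $\mathrm{Re}\,z\ge1$ exist along a sequence $N\to\infty$. Normalize $\|\psi\|_{C^2}=1$, and put $A_{k\alpha}=\int_{I_{k\alpha}}\xi_\alpha$.

On each interval, split $\psi_\alpha$ into its mean and a remainder of mean zero. Expand the remainder and $g$ to first order about the midpoint. Since $2\ell_{k\alpha}^3/(3\epsilon_\alpha)=m_k/\kappa_k$, we obtain, in $C^2$,

$$
g*\xi_\alpha=\sum_kA_{k\alpha}\,[g(\cdot-x_k)+o(1)]-\frac1z\Big[\sum_k\frac{m_k}{\kappa_k}\psi_\alpha'(x_k)\,g'(\cdot-x_k)+o(1)\Big]. \tag{17}
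$$

Integrating Eq. (16) over $I_{k\alpha}$ gives

$$
zN^{-1/3}A_{k\alpha}=d_\alpha\gamma_k\psi_\alpha(x_k)+o(1),\qquad \gamma_k=(12m_k/\kappa_k)^{1/3}. \tag{18}
$$

The translates $g(\cdot-x_k)$ are linearly independent and $W$ is invertible, so Eq. (17) bounds the $A_{k\alpha}$. Pass to a subsequence on which $A_{k\alpha}$ and $\psi_\alpha'(x_k)$ converge, $1/z\to\zeta$, and $zN^{-1/3}\to Z\in\mathbb C\cup\{\infty\}$. By Eq. (17), $\psi$ converges in $C^2$. Its limit has norm one and satisfies

$$
\psi=W\,g*\eta,\qquad \eta_\alpha=\sum_k\Big[A_{k\alpha}\delta_{x_k}-\zeta\frac{m_k}{\kappa_k}\psi'_\alpha(x_k)\,\delta'_{x_k}\Big].
$$

We exclude each possible value of $Z$.

If $Z=\infty$, then $\zeta=0$, and Eq. (18) gives $A=0$. So $\psi=0$, a contradiction.

If $0<|Z|<\infty$, then $\zeta=0$ and $A\ne0$. By Eq. (18), $Z$ is an eigenvalue of $DW\otimes Q$, where $Q_{kl}=\gamma_kg(x_k-x_l)$. The matrix $Q$ is similar to a positive definite matrix. So $\mathrm{Re}\,Z<0$, contradicting $\mathrm{Re}\,z\ge1$.

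If $Z=0$, Eq. (18) gives $\psi_\alpha(x_k)=0$ for all $k$ and $\alpha$. Put $\psi_d=\psi_e-\psi_i$ and $\eta_d=\eta_e-\eta_i$, so that $\psi_d=-(r_i-r_e)\,g*\eta_d$. Pairing with the complex conjugate of $\eta_d$ gives

$$
\bar\zeta\sum_k\frac{m_k}{\kappa_k}|\psi_d'(x_k)|^2=-(r_i-r_e)\sum_n\tilde g(n)|\tilde\eta_d(n)|^2 .
$$

Since $\mathrm{Re}\,\zeta\ge0$, we get $\eta_d=0$. Then $\psi_e=\psi_i=-g*\eta_e$, and the same pairing gives $\eta_e=0$. Again $\psi=0$. This proves stability.

If Eq. (15) is strictly reversed, every eigenvalue of $DW\otimes Q$ has positive real part. The operators $\psi\mapsto N^{-1/3}W\,g*(\chi_\alpha\psi_\alpha/\epsilon_\alpha)_\alpha$ on $C^1(\Gamma)^2$ converge in norm to

$$
\psi\mapsto WD\sum_k\gamma_k\psi(x_k)\,g(\cdot-x_k).
$$

The nonzero eigenvalues of this finite-rank operator are those of $DW\otimes Q$. Isolated eigenvalues persist under norm convergence. So Eq. (16) has a solution with $\mathrm{Re}\,z\ge cN^{1/3}$.

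(b) Given $u_e$, the equation $\epsilon_iu_i=[-h_i^N]_+$ has at most one solution. Indeed, the difference $\Delta$ of two solutions satisfies $\Delta\,(g_i*\Delta)\le0$ pointwise, and integration gives $\Delta=0$. Without rectification, the solution is

$$
\tilde u_i=\frac{\tilde g_i}{\epsilon_i+(1+r_i)\tilde g_i}\,(\tilde J+r_i\tilde H\tilde u_e).
$$

Here $\tilde J$ and $\tilde H$ are summable, so this function converges uniformly to the strictly positive density in Eq. (6). For large $N$ it therefore solves the rectified equation, and $\chi_i\equiv1$.

Eliminating $\xi_i$ from Eq. (16) gives

$$
\tilde\psi_e=\Big[r_e-\frac{(1+r_e)r_i\,\tilde g_i}{z\epsilon_i+(1+r_i)\tilde g_i}\Big]\tilde g_e\,\tilde\xi_e .
$$

For $\mathrm{Re}\,z\ge1$ the bracket is uniformly bounded, so $\|\psi_e\|_\infty\le C\|\xi_e\|_1$. Eq. (16) then gives $|z|\epsilon_e\le C\int\chi_e\to0$. The bracket thus tends to $-\omega$ at each Fourier mode. Hence $\psi_e=-\omega\,g^N*\xi_e$, where $g^N\to g_e$ with all derivatives. The argument from Eq. (17) onward applies with one population and $W=-\omega$, and proves stability.

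Finally, in both parts $h_\alpha^N$ has finitely many zeros, and convolution maps $L^2$ boundedly into $L^\infty$. So $\Phi$ is Fréchet differentiable on $L^2(\Gamma)^2$ at each steady state. In the stable cases $\Phi'$ has no eigenvalue in $[1,\infty)$, so every steady state is isolated and has index $+1$ [8]. The total degree is one, so there is exactly one steady state. ∎

The right side of Eq. (15) always exceeds one. For example, take $(\bar w_{ee},\bar w_{ei},\bar w_{ie},\bar w_{ii})=(2,1,3,1)$ and $(\bar j_e,\bar j_i)=(4,1)$. Then $r_e=3/2$ and $r_i=9$, so Eq. (15) holds. At large $N$, the uniform state of this network is unstable. Yet with $\sigma_i=\sigma_e$ and any fixed stimulus covered by Theorem 3, however weak, its steady state is stable for all sufficiently large $N$.

### Discussion

The condition $\sigma_o>\sigma_e$ of Ref. [2] separates a smooth limit from a discrete one. The discreteness has the same origin as in competition models [7]. The cube-root width in Eq. (9) has a counterpart in quadratically regularized optimal transport [14]. Two effects are specific to the two-population network. Excitation and inhibition can form lattices with different spacings, and a narrow stimulus can stabilize a network whose balanced state is unstable.

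Our results concern the mean-field equations, and we have not derived them for the underlying spiking network. Eq. (3) excludes saturation, so a refractory period would cut off the $N^{1/6}$ growth. In Theorems 3 and 4, the limit $N\to\infty$ is taken first. Heuristically, $K$ columns require $\sqrt N\,\tilde g_e(K)\gg1$, so only small $K\sigma_e$ should be visible at realistic network sizes.

In regime C we have not proved uniqueness or stability, and Theorem 5 does not address global convergence. It also remains open whether a weak radial stimulus in two dimensions produces stable rings or a lattice of spots.
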